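\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Summands obeying the moderate deviation principle]
{Which summands obey the moderate deviation principle along every
contracting Markov chain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $\frac12<\alpha<1$, we study centered sums of $H(g(X_i))$ divided by
$n^\alpha$, where $X_n=f(X_{n-1},\xi_n)$ is a pathwise contracting Lipschitz
recursion with exponentially integrable i.i.d.\ noise and $g$ is a Lipschitz
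map. We ask for which $H$ the moderate deviation principle holds for all such
chains and all $g$. Among locally bounded Borel functions that are Lipschitz
outside a ball, these are exactly the functions for which a seminorm, defined
through independent signs, is finite. For $H(z)=h(|z|)z/|z|$ with concave
nondecreasing $h$, the criterion becomes an integral test whose critical
function is $(\log\frac1r\,\log\log\log\frac1r)^{-1/2}$. If this summand is
applied only to the whole state ($g$ is the identity), the exact condition is a
different one: $h(r)=O((\log\frac1r)^{-1/2})$. In particular, the principle
fails for the sum of signs of some scalar contracting autoregression.
\end{abstract}

\maketitle

\section{Introduction and discussion}\label{sec-1}

Let $(X_n)_{n\ge0}$ be the Markov chain in $\R^d$ given by
$$
X_n=f(X_{n-1},\xi_n),\qquad X_0=x,
$$
where $f$ is a contraction in its first argument and is Lipschitz in the
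second, and the i.i.d.\ vectors $\xi_n$ have an exponential moment. Denote by
$P$ its transition operator and by $\mu$ its invariant measure. Let
$g:\R^d\to\R^q$ be a Lipschitz map, for instance the identity or a coordinate
projection, and let $H$ be a vector-valued function on $\R^q$. Put
$\bar H=H\circ g-\mu(H\circ g)$ and
$$
S_n^\alpha=\frac1{n^\alpha}\sum_{i=1}^n\bar H(X_i),\qquad
v_n=n^{2\alpha-1},\qquad \tfrac12<\alpha<1 .
$$

We say that the moderate deviation principle (MDP) \emph{holds} if
$\bar H\in L^2(\mu)$, the series
$$
B=\mu(\bar H\bar H^*)+\sum_{k\ge1}
\mu\big(\bar H(P^k\bar H)^*+(P^k\bar H)\bar H^*\big)
$$
converges, and, for all $x$ and $\alpha$, the family $(S_n^\alpha)$ obeys the
large deviation principle with speed $v_n$ and rate function
$$
I(y)=\sup_\lambda\big[\langle\lambda,y\rangle
-\tfrac12\langle\lambda,B\lambda\rangle\big].
$$
The matrix $B$ may be singular. We say that the MDP \emph{fails at} $\alpha$ if,
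for some $x$,
\begin{equation}\label{fail}
\varlimsup_{n\to\infty}\frac1{v_n}\log P(|S_n^\alpha|>L)\ge-1
\quad\text{for every }L>0 .
\end{equation}
This rules out every rate function with compact level sets.

Delyon, Juditsky and Liptser \cite{DJL} proved that the MDP holds when $H$ is
Lipschitz. They ask nothing of the noise beyond the exponential moment, so their
theorem can be read as a property of the summand alone. Their paper also has an
``exotic example'' with the summand $x/|x|$, where the chain is not contracting
and is built so that the sum telescopes. Two questions arise. Which summands
share the property of the Lipschitz ones? Where, between $x$ and $x/|x|$, is it
lost?

The widest class of such summands known to us is that of Dedecker, Merlev\`ede,
Peligrad and Utev \cite[Proposition 14]{DMPU}, used also in \cite{Fan}. It
consists of the functions with a concave modulus of continuity $\omega$ such that
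\begin{equation}\label{dmpu}
\int_0^{1/3}\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,dr<\infty .
\end{equation}
Their result is for bounded stationary real chains. On the other hand, it needs
only contraction in the mean and it gives a functional MDP; we do not pursue
these two directions. Condition \eqref{dmpu} comes from an $L^\infty$ form of the
Maxwell--Woodroofe condition \cite{MW}, whose optimality for general stationary
sequences is studied in \cite{PU,Vol}. The counterexamples there construct the
function together with the process, and so do not decide the question for a
prescribed $H$.

We give a necessary and sufficient condition, for locally bounded Borel $H$ that
are Lipschitz outside a ball, for the MDP to hold for all chains and all $g$.
It shows that \eqref{dmpu} cannot be weakened as a condition on the modulus,
and also that the modulus does not determine the answer. For the summands
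$h(|z|)z/|z|$, which join $z$ to $z/|z|$, we find two exact thresholds: one when
all $g$ are allowed, and one when $g$ is the identity. They differ by the factor
$\sqrt{\log\log\log(1/r)}$.

The reason for this factor is the law of the iterated logarithm. A point at
distance $r$ from the origin can remember $k\approx\log(1/r)$ past values of the
noise. A chain with one unobserved coordinate can choose $k$ so that the sum of
these values has order $\sqrt{k\log\log k}$. Without such a coordinate, every
close passage by the origin erases the memory.

The Poisson equation, which is the tool of \cite{DJL}, is not used here: our
bound on $P^k\bar H(x)-P^k\bar H(x')$ is only of order $k^{-1/2}$. This is still
enough to split the sum into almost independent blocks, in the spirit of
Tsirelson \cite{Ts}, and to bound its exponential moments by its variance. We
then bound the variance by its own square root. In this step the $L^2$ norm of the
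usual projective criteria is replaced by the largest covariance with a Gaussian
variable, a quantity related to the level-one inequality for Boolean functions
\cite{Tal}.

\section{Formulation of main results}\label{sec-2}

We call a chain \emph{admissible} if it satisfies the next two assumptions.

\begin{assumption}\label{as1}
For some norms on the state and noise spaces, and some $\varrho\in(0,1)$, $\ell>0$,
$$
|f(x,v)-f(x',v')|\le\varrho|x-x'|+\ell|v-v'| .
$$
\end{assumption}

\begin{assumption}\label{as2}
$Ee^{\delta|\xi_1|}<\infty$ for some $\delta>0$.
\end{assumption}

Assumption \ref{as1} is the form of contraction used in the proofs of
\cite{DJL}. With a suitable norm it covers $X_n=AX_{n-1}+\xi_n$ when the spectral
radius of $A$ is less than one. The norm on $\R^q$ is Euclidean.

Let $\eps_1,\eps_2,\dots$ be independent symmetric signs and
$\Sigma_N=\eps_1+\dots+\eps_N$. A \emph{test map} is a map
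$Z:\{-1,1\}^N\to\R^q$, with any $N\ge1$, such that for every $k\ge0$
\begin{equation}\label{test}
|Z(e)-Z(e')|\le3^{-k}\quad\text{if $e$ and $e'$ agree in the first $k$ places.}
\end{equation}
Define its \emph{response}, and a seminorm of $H$, by
$$
\res_H(Z)=E\big[\Sigma_N\,H(Z(\eps_1,\dots,\eps_N))\big],\qquad
[H]=\sup_Z|\res_H(Z)| .
$$
The response is the derivative of $EH(Z)$ with respect to a common bias of the
signs. It does not change if signs on which $Z$ does not depend are appended.
Flipping one sign at a time shows that $|\res_H(Z)|\le K$ if $H$ is
$K$-Lipschitz on the range of $Z$.

\begin{theorem}\label{th1}
If $[H]<\infty$, the MDP holds for every admissible chain and every Lipschitz $g$.
\end{theorem}

\begin{theorem}\label{th2}
Let $H$ be Borel, locally bounded and Lipschitz outside a ball, and let
$[H]=\infty$. Then for every $\alpha\in(\frac12,1)$ there is a $1$-Lipschitz
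$g:\R\to\R^q$ such that the MDP fails at $\alpha$ for the chain
$X_n=\frac13X_{n-1}+\eps_n$.
\end{theorem}

\begin{remark}
Thus one linear chain with two-point noise is the worst case. The pair
$(X_n,g(X_n))$ from Theorem \ref{th2} is an admissible chain in $\R^{1+q}$, with
$\varrho=\frac23$ in the norm $|x|+|z|$. So $[H]<\infty$ remains necessary if $g$
is only allowed to drop one coordinate.
\end{remark}

\begin{corollary}\label{cor}
Let $\omega$ be concave and nondecreasing, with $\omega(0)=\omega(0+)=0$. If
\eqref{dmpu} holds, every $H$ with modulus of continuity $\omega$ has
$[H]<\infty$. Otherwise some $H:\R\to\R$ with this modulus satisfies the
assumptions of Theorem \ref{th2}.
\end{corollary}

Now let $h:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $h(0)=0$.
A jump at zero is allowed. Put
$$
H_h(z)=h(|z|)\frac z{|z|},\qquad H_h(0)=0 .
$$

\begin{theorem}\label{th3}
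The MDP holds for $H_h$, for every admissible chain and every Lipschitz $g$, if
and only if for some $L>0$
\begin{equation}\label{int}
\int_0^{1/3}\exp\Big(-\frac{L}{h^2(r)\log(1/r)}\Big)\frac{dr}{r\log(1/r)}<\infty .
\end{equation}
\end{theorem}

\begin{theorem}\label{th4}
Let $d=q$ and let $g$ be the identity. The MDP holds for $H_h$ and every admissible
chain in $\R^q$ if and only if
\begin{equation}\label{bigO}
\varlimsup_{r\to0}h(r)\sqrt{\log(1/r)}<\infty .
\end{equation}
If \eqref{bigO} is violated, then for every $\alpha\in(\frac12,1)$ the MDP fails
at $\alpha$ for some chain $X_n=f(X_{n-1})+\xi_n$ with $\frac13$-Lipschitz $f$ and
bounded noise.
\end{theorem}

\begin{remark}
Let $h(r)=(\log\frac1r)^{-1/2}(\log\log\log\frac1r)^{-\beta}$ near zero. Then
\eqref{int} holds exactly for $\beta\ge\frac12$, and \eqref{bigO} exactly for
$\beta\ge0$, while \eqref{dmpu} with $\omega=h$ holds for no $\beta$. The summand
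$z/|z|$ violates \eqref{bigO}. For $g$ equal to the identity and a general $H$, the
condition $[H]<\infty$ is thus sufficient but not necessary, and we do not have a
criterion.
\end{remark}

\section{Preliminaries}\label{sec-3}

By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, applied after passing to
the functions $\langle\lambda,H\rangle$, it is enough to prove the following for
real $H$: the series $B=\sigma^2$ converges, and
\begin{equation}\label{GE}
\lim_{n\to\infty}v_n^{-1}\log E\exp(\lambda v_nS_n^\alpha)=\tfrac12\sigma^2\lambda^2,
\qquad\lambda\in\R .
\end{equation}
So $H$ is real in Sections \ref{sec-3} and \ref{sec-4}. Positive constants $C,c$
may change from line to line. They may depend on the chain, $x$, $g$, $H$ and the
number $a$ below, but not on $n,m,j,J$.

\subsection{Stationary version}
Extend $(\xi_t)$ to $t\in\mathbb Z$ and put
$$
\kappa=\sqrt\varrho,\qquad W_t=\sum_{i\ge0}\kappa^i|\xi_{t-i}|,\qquad
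\F_k=\sigma(\xi_0,\dots,\xi_{1-k}),
$$
with $\F_0$ trivial. The limit
$F(u_0,u_1,\dots)=\lim_k f(\cdot,u_0)\circ\dots\circ f(\cdot,u_k)(0)$ exists when
$\sum\varrho^i|u_i|<\infty$, and
\begin{equation}\label{F}
|F(u)-F(u')|\le\ell\sum_{i\ge0}\varrho^i|u_i-u_i'| .
\end{equation}
The stationary chain is $\bar X_t=F(\xi_t,\xi_{t-1},\dots)$.

We call a centered sequence $Y_t=\phi(\xi_t,\xi_{t-1},\dots)$ \emph{regular}, with
constant $a$, if almost surely
\begin{equation}\label{reg}
|Y_0-E(Y_0|\F_k)|\le a\big((k+1)^{-1/2}+\kappa^kW_{-k}\big),\qquad k\ge0 .
\end{equation}
The right side is nonincreasing in $k$. We write
$$
T_n=T_n(Y)=\sum_{t=1}^nY_t,\qquad
s_n=s_n(Y)=1+\max_{1\le b\le n}\frac{\|T_b\|_2}{\sqrt b}.
$$

\begin{lemma}\label{lem-reg}
Suppose that
\begin{equation}\label{mod}
|H(z)-H(z')|\le Kk^{-1/2}\big(1+3^k|z-z'|\big)\quad\text{for all integers }k\ge1 .
\end{equation}
Then $Y_t=\bar H(\bar X_t)$ is regular, with a constant that depends on $H$ only
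through $K$, and $|n^\alpha S_n^\alpha-T_n|\le C(\sqrt n+W_0)$.
\end{lemma}

\begin{proof}
By \eqref{mod}, $H$ is continuous and grows at most linearly. Given $k\ge0$, use
\eqref{mod} with the integer $1+\lfloor k\log_3(1/\kappa)\rfloor$. This gives
$$
|\bar H(y)-\bar H(y')|\le C(k+1)^{-1/2}+C\kappa^{-k}|y-y'| .
$$
Take $y=\bar X_0$, and let $y'$ be obtained from it by replacing $\xi_{-i}$,
$i\ge k$, with independent copies. Since $\kappa^{-k}\varrho^i\le\kappa^i$ for
$i\ge k$, \eqref{F} and integration over the copies give \eqref{reg}. For the
second claim take $y=X_k$, $y'=\bar X_k$, note that
$|X_k-\bar X_k|\le C\varrho^k(1+W_0)$, and sum over $k$.
\end{proof}

\subsection{Splitting into blocks}
Let $Y$ be regular. For an interval of integers $I=(t,t+b]$ put
$T_I=\sum_{i\in I}Y_i$ and $\widetilde T_I=E(T_I\,|\,\xi_i,\ i\in I)$. Summation of
\eqref{reg} gives
\begin{equation}\label{block}
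|T_I-\widetilde T_I|\le C(\sqrt b+W_t).
\end{equation}
For $1\le m\le n$, cut $(0,n]$ into consecutive intervals $I_i=(t_i,t_i+b_i]$,
$i\le m$, with $b_i\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Then
\begin{equation}\label{split}
T_n=\Theta+R,\qquad\Theta=\sum_{i=1}^m\widetilde T_{I_i},
\end{equation}
where the terms of $\Theta$ are independent and centered, and
\begin{equation}\label{R}
\log Ee^{\lambda|R|}\le C\lambda\sqrt{mn},\qquad0\le\lambda\le c .
\end{equation}
Indeed, $\sum\sqrt{b_i}\le\sqrt{mn}$. Also $\sum_iW_{t_i}=\sum_tc_t|\xi_t|$ with
$c_t\le1/(1-\kappa)$ and $\sum c_t=m/(1-\kappa)$, and by convexity
$\log Ee^{u|\xi_1|}\le Cu$ for $0\le u\le\delta$.

From this splitting we derive in the Appendix (Theorem \ref{thA}) that
\begin{equation}\label{exp}
\|T_n\|_8\le Cs_n\sqrt n,\qquad
\log Ee^{\lambda T_n/s_n}\le C(1+\lambda^2n)\quad(|\lambda|\le c).
\end{equation}

\subsection{Scheme of the proofs}
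Both positive results are proved by finding centered sequences
$Y^J_t=\phi_J(\xi_t,\xi_{t-1},\dots)$, $J\ge1$, with the following properties.

\medskip\noindent{\bf(1)} $Y$ and all $Y^J$ are regular with one and the same
constant.

\medskip\noindent{\bf(2)} For each $J$, the variable $V=Y_0-Y_0^J$ satisfies
$\sum_k\|V-E(V|\F_k)\|_2<\infty$.

\medskip\noindent{\bf(3)} There are numbers $\epsilon_J\to0$ such that, for $Y'=Y$
and for $Y'=Y^J$,
$$
\Big|E\Big[Y_0^J\sum_{k=0}^{m-1}Y'_{-k}\Big]\Big|\le\epsilon_J\,s_m(Y'),\qquad m\ge1 .
$$

\begin{proposition}\label{prop}
Under {\bf(1)}--{\bf(3)}, the series $\sigma^2=EY_0^2+2\sum_{k\ge1}EY_0Y_k$ converges.
If $|U_n-T_n|\le C(\sqrt n+W_0)$, then \eqref{GE} holds with $n^{-\alpha}U_n$ in place
of $S_n^\alpha$.
\end{proposition}

\begin{proof}
Expanding the square and using {\bf(3)}, we get
$ET_b(Y^J)^2\le2b\,\epsilon_Js_b(Y^J)$. Hence
$(s_n(Y^J)-1)^2\le2\epsilon_Js_n(Y^J)$, and so
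\begin{equation}\label{small}
\sup_n n^{-1/2}\|T_n(Y^J)\|_2\le2\epsilon_J+\sqrt{2\epsilon_J}.
\end{equation}
For a function of an i.i.d.\ sequence, {\bf(2)} implies that the variance of
$n^{-1/2}T_n(Y-Y^J)$ converges and that the central limit theorem holds with the
limiting variance \cite[Theorem 18.6.1]{IL}. With \eqref{small}, this gives
$\sup_ns_n(Y)<\infty$.

Since $Y_{-k}$ is independent of $\F_k$, the series $\sum_kE(Y_0-Y_0^J)Y_{-k}$
converges absolutely by {\bf(2)}. By {\bf(3)}, its partial sums are within
$C\epsilon_J$ of those of $\sum_kEY_0Y_{-k}$. So the latter series converges, and
$ET_n^2/n\to\sigma^2$. By \eqref{small}, $T_n/\sqrt n$ converges in law to
$N(0,\sigma^2)$. The uniform integrability supplied by \eqref{exp} then gives
\begin{equation}\label{mgf}
\log E\exp(u'T_b/\sqrt b)\to\tfrac12\sigma^2u^2\qquad\text{as }b\to\infty,\ u'\to u .
\end{equation}

Write $\Lambda_U(\lambda)=\log Ee^{\lambda U}$ and $\lambda_n=\lambda n^{\alpha-1}$.
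Fix $L>0$ and use \eqref{split} with $m=\lfloor v_n/L\rfloor$. Then
$\lambda_n\sqrt{b_i}\to\lambda\sqrt L$ and
$|\lambda_n|\sqrt{mn}\le|\lambda|v_n/\sqrt L$. Let $T'$ be a sum of independent copies
of $T_{b_1},\dots,T_{b_m}$. By \eqref{mgf},
$$
v_n^{-1}\Lambda_{T'}(\lambda_n)\to\tfrac12\sigma^2\lambda^2\quad\text{for every }\lambda .
$$
By \eqref{block}, $T'$ differs from a copy of $\Theta$ by a remainder satisfying
\eqref{R}. The same is true of the pairs $\Theta,T_n$ and $T_n,U_n$. For such a
remainder and fixed $\theta>1$, H\"older's inequality gives, for all small $|u|$,
$$
\Lambda_{U+R}(u)\le\theta^{-1}\Lambda_U(\theta u)+C|u|\sqrt{mn}.
$$
Applying this three times in each direction, we obtain for large $n$
$$
\theta^{3}\Lambda_{T'}(\theta^{-3}\lambda_n)-\frac{C|\lambda|v_n}{\sqrt L}
\le\Lambda_{U_n}(\lambda_n)
\le\theta^{-3}\Lambda_{T'}(\theta^3\lambda_n)+\frac{C|\lambda|v_n}{\sqrt L}.
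$$
Divide by $v_n$, and let $n\to\infty$, then $L\to\infty$, then $\theta\downarrow1$.
\end{proof}

\section{The proof of Theorem \ref{th1}}\label{sec-4}

Put $Y_t=\bar H(\bar X_t)$ and
$$
M_k=E(Y_0|\F_k),\qquad\Delta_j=M_{2^{j+1}}-M_{2^j},\qquad
Y_0^J=Y_0-M_{2^J}=\sum_{j\ge J}\Delta_j ,
$$
and define $Y_t^J$ by shifting. By Lemma \ref{lem-reg} and Proposition \ref{prop},
it suffices to check \eqref{mod} and {\bf(1)}--{\bf(3)}.

\subsection{The verification of (1) and (2)}\label{sec-4.1}
Let $|z-z'|\le3^{-k}$. The map of $k$ signs that equals $z$ if $\Sigma_k>0$, and $z'$
otherwise, is a test map with response $(H(z)-H(z'))E\Sigma_k^+$. Since
$E\Sigma_k^+\ge\sqrt k/4$,
\begin{equation}\label{two}
|H(z)-H(z')|\le4[H]k^{-1/2}\qquad\text{if }|z-z'|\le3^{-k}.
\end{equation}
Cutting a segment into pieces of length at most $3^{-k}$ gives \eqref{mod}, so $Y$ is
regular. So is $Y^J$, with the same constant, because
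$Y_0^J-E(Y_0^J|\F_k)=Y_0-M_{\max(k,2^J)}$. Property {\bf(2)} holds because
$Y_0-Y_0^J$ is $\F_{2^J}$-measurable. We also note that \eqref{reg} gives
\begin{equation}\label{L4}
\|\Delta_j\|_4\le C2^{-j/2}.
\end{equation}

\subsection{Covariance with a Gaussian variable}
Let $G$ be standard normal and let $Q_V$ denote the quantile function of $V$. For a
square integrable $V$ put
$$
\gamma(V)=\int_0^1Q_V(u)Q_G(u)\,du .
$$
By the Hardy--Littlewood rearrangement inequality, this is the maximum of $EVG$ over
all couplings. In particular $\gamma\ge0$ and $|\gamma(V)-\gamma(V')|\le\|V-V'\|_2$.

\begin{lemma}\label{lem-gam}
Let $V$ be centered and square integrable, and let $Y'$ be regular. Then
$E|V|\le C\gamma(V)$ and, under any coupling,
$$
|E\,VT_n(Y')|\le Cs_n(Y')\big(\sqrt n\,\gamma(V)+\|V\|_2\big).
$$
\end{lemma}

\begin{proof}
Let $\phi$ be nondecreasing with $\phi(G)$ distributed as $V$, and put
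$\phi_0=\phi-\phi(0)$. Then $E|\phi_0(G)||G|=\gamma(V)$. On each half-line $|\phi_0(y)|$
is nondecreasing in $|y|$, so Chebyshev's association inequality gives
$E|\phi_0(G)|\,E|G|\le\gamma(V)$. Hence $E|V|\le2E|\phi_0(G)|\le C\gamma(V)$. As
$\phi(0)$ is a median of $V$, we also have $\|\phi_0(G)\|_2\le3\|V\|_2$.

Let $\psi$ be nondecreasing with $\psi(G)$ distributed as $T_n=T_n(Y')$. Chernoff's
inequality and \eqref{exp}, with $\lambda=\pm\min(c,u/\sqrt n)$, give
$$
P\big(|T_n|>Cs_n(u\sqrt n+u^2)\big)\le e^{-2u^2},\qquad u\ge1 .
$$
Since $P(G>|y|)>e^{-2(1+|y|)^2}$, it follows that
$|\psi(y)|\le Cs_n\big((1+|y|)\sqrt n+(1+|y|)^2\big)$. By rearrangement, and since
$ET_n=0$,
$$
EVT_n\le E\phi_0(G)\psi(G)\le Cs_n\big(\sqrt n\,\gamma(V)+\|V\|_2\big).
$$
The same argument applies to $-T_n$.
\end{proof}

Let $\Gamma_j$ be the value of $\gamma$ at the conditional law of $\Delta_j$ given
$\F_{2^j}$. The next lemma is the main use of the assumption $[H]<\infty$.

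\begin{lemma}\label{lem-sum}
$\sum_j2^{j/2}E\Gamma_j<\infty$.
\end{lemma}

\begin{proof}
We generate the noise from signs in such a way that $g(\bar X_0)$ becomes a mixture of
test maps.

Call $\xi^{(j)}=(\xi_{-i})_{2^j\le i<2^{j+1}}$ the $j$-th block. It is \emph{large} if one
of its entries has norm greater than $2^j$. This has probability
$\pi_j\le C2^je^{-\delta2^j}$. Let $j_0$ be a large integer, specified below, such that
$\pi_j\le\frac12$ for $j\ge j_0$. Fix $J\ge j_0$. Divide a string of independent signs
into consecutive groups of $m_j=2^{j-j_0}$ signs, $j_0\le j\le J$, and let
$\Sigma^{(j)}$ be the sum of group $j$. Let $U$ be an independent supply of i.i.d.\
uniform variables.

\emph{Construction.} The $\xi_{-i}$ with $i<2^{j_0}$ or $i\ge2^{J+1}$ are generated from
$U$ alone. The blocks $j=j_0,\dots,J$ are generated in this order. Suppose that the value
$w$ of $(\xi_{-i})_{i<2^j}$ is known, so that $\Delta_j$ is a function of the $j$-th block.
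Let $\Pi_w$ be a coupling of a block conditioned not to be large with a group of $m_j$
independent signs, under which $\Delta_j$ and the sum of the signs are comonotone. Using
$U$, toss a coin with probability $\pi_j$ of heads.
\begin{itemize}
\item On heads, draw $\xi^{(j)}$ from its law conditioned to be large, using $U$ alone.
\item On tails, draw it from the conditional law under $\Pi_w$ given the $j$-th group of
signs, using a fresh variable from $U$.
\end{itemize}
Quantile functions and regular conditional distributions make all these operations
measurable in $w$.

\emph{Lower bound for the covariances.} Given everything used before, each new block has
its unconditional law. So the noise has the right distribution, and
$E\Sigma^{(j)}Y_0=E\Sigma^{(j)}M_{2^{j+1}}=E\Sigma^{(j)}\Delta_j$.

Given $w$, let $V$ have the law of $\Delta_j$, and let $V'$ have this law conditioned on the
block not being large. They can be coupled so as to differ with probability at most
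$\pi_j$. Hence $\gamma(V')\ge\gamma(V)-C\pi_j^{1/4}\|V\|_4$. Tusn\'ady's inequality
\cite{BM} states that $|\Sigma_m-\sqrt m\,G|\le2+G^2/4$ under the quantile coupling.
Therefore
$$
E(\Sigma^{(j)}\Delta_j\,|\,w)=(1-\pi_j)\int_0^1Q_{V'}Q_{\Sigma_{m_j}}\,du
\ge\tfrac12\sqrt{m_j}\,\gamma(V')-C\|V\|_2 .
$$
Since $\sqrt{m_j}\,\pi_j^{1/4}$ is bounded, \eqref{L4} gives
\begin{equation}\label{low}
E\Sigma^{(j)}Y_0\ge\tfrac12\sqrt{m_j}\,E\Gamma_j-C2^{-j/2}.
\end{equation}

\emph{The test map.} For almost every fixed $U$, $Z_U=g(\bar X_0)$ is a function of the
signs. Let $e,e'$ first differ at the place $k+1$, which lies in group $j$. Then
$k<2^{j+1-j_0}$. The two noise sequences agree for $i<2^j$. For $i\ge2^j$, the two values
of $\xi_{-i}$ are either equal or both of norm at most $i$. By \eqref{F},
$$
|Z_U(e)-Z_U(e')|\le C\sum_{i\ge2^j}i\varrho^i\le C_1\kappa^{2^j},
$$
where $C_1\ge1$ does not depend on $j_0$. Choose $j_0$ so that $C_1\kappa^{2^{j_0}}\le1/9$.
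Then the right side is at most $9^{-2^{j-j_0}}\le3^{-k}$, so $Z_U$ is a test map. Hence
$$
\sum_{j=j_0}^JE\Sigma^{(j)}Y_0=E\res_H(Z_U)\le[H].
$$
Combine this with \eqref{low} and let $J\to\infty$.
\end{proof}

\subsection{The verification of (3)}
Let $Y'$ be $Y$ or $Y^J$, and put $b=2^j$. We split the sum in
$E[\Delta_j\sum_{k<m}Y'_{-k}]$ into three parts.

The terms with $k\ge2b$ are independent of $\Delta_j$ and contribute nothing.

The sum of the terms with $b\le k<2b$ is independent of $\F_b$. If it is not empty, it is
distributed as $T_n(Y')$ for some $n\le\min(b,m)$. By Lemma \ref{lem-gam}, applied
conditionally on $\F_b$, it contributes at most
$Cs_m(Y')(\sqrt b\,E\Gamma_j+\|\Delta_j\|_2)$ in absolute value.

By \eqref{reg}, the sum of the terms with $k<b$ differs from an $\F_b$-measurable variable
by at most $C(\sqrt b+W_{-b})$. Since $E(\Delta_j|\F_b)=0$, it contributes at most
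$C(\sqrt b\,E|\Delta_j|+\|\Delta_j\|_2)$, and $E|\Delta_j|\le CE\Gamma_j$ by Lemma
\ref{lem-gam}.

Summing over $j\ge J$, we obtain {\bf(3)} with
$\epsilon_J=C\sum_{j\ge J}(2^{j/2}E\Gamma_j+2^{-j/2})$. This tends to zero by Lemma
\ref{lem-sum}. \qed

\section{The proof of Theorem \ref{th2}}\label{sec-5}

\subsection{Sequences with finite memory}
The counterexamples are built in stages. The following lemma shows that what is achieved
at one stage survives sufficiently rare later changes.

\begin{lemma}\label{lem-glue}
Fix $\alpha$ and an integer $i\ge1$. Let $(\zeta_t)$ be i.i.d.\ with finitely many values, and let
$\bar V_t=\phi(\zeta_t,\dots,\zeta_{t-N+1})$. Let $V_t=\bar V_t$ for $t\ge N$, and
$|V_t|,|\bar V_t|\le K$ for all $t\ge1$. Suppose that
$$
\sum_{k=0}^{N-1}E\,\eta(\zeta_{-k})\bar V_0\ge i+1
$$
for some $\eta$ with $E\eta(\zeta_0)=0$ and $E\eta^2(\zeta_0)=1$. Then there are $n\ge i$ and
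$\pi>0$ with the following property. If $P(V_t'\ne V_t)\le\pi$ for all $t\ge1$, and
$|u-E\bar V_0|\le2K\pi$, then
$$
P\Big(\sum_{t=1}^n(V_t'-u)>i\,n^\alpha\Big)\ge e^{-v_n}.
$$
\end{lemma}

\begin{proof}
Proposition \ref{prop} applies to $Y_t=\bar V_t-E\bar V_0$ with $Y^J=0$. The sum in the
hypothesis is the limit of $n^{-1}E[T_n\sum_{t=1}^n\eta(\zeta_t)]$, so $\sigma\ge i+1$ by the
Cauchy--Schwarz inequality. By the lower bound of the MDP,
$P(T_n>(i+1)n^\alpha)\ge2e^{-v_n}$ for large $n$. Take such an $n\ge i$ with
$4KN\le n^\alpha$. Then take $\pi$ with $n\pi\le e^{-v_n}$ and $4Kn\pi\le n^\alpha$.
\end{proof}

\subsection{Construction of $g$}
Passing to a component, we may assume that $H$ is real. Reversing all signs reverses the
response, so responses are unbounded above. The range of a test map has diameter at most
one, and $H$ is Lipschitz outside a ball. Hence all test maps with a large enough response
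take values in a fixed closed ball, on which $|H|\le K$.

Call $Z$ \emph{$k$-fine} if $3^kZ$ is a test map. Freezing the first $k$ signs of a test map
gives a $k$-fine map of the other signs, and the first $k$ signs contribute at most $kK$ to
the response. So for each $k$ there is a $k$-fine map into our ball with response at least
$k$. Along a subsequence, the ranges of these maps shrink to a point $z^*$. Consequently,
for every $k$, there are $k$-fine maps with values in the ball and within $3^{-k}$ of $z^*$
whose responses are arbitrarily large.

We shall choose integers $k_1<k_2<\dots$ and maps $Z_i$ of this kind with $k=k_i$. For
$e\in\{-1,1\}^{\mathbb N}$ put
$$
Z^\infty(e)=Z_i(e_{k_i+1},e_{k_i+2},\dots)\quad\text{if }\
e_1=\dots=e_{k_i-1}=1,\ e_{k_i}=-1,
$$
and $Z^\infty(e)=z^*$ if there is no such $i$. Then $Z^\infty$ satisfies \eqref{test}. Indeed,
if $e,e'$ agree in $k$ places, either both use the same $Z_i$ with $k_i\le k$, or both
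values are within $3^{-k-1}$ of $z^*$.

If $e,e'$ first differ at the place $k+1$, the points $x(e)=\sum_l3^{1-l}e_l$ and $x(e')$
are at distance at least $3^{-k}$. So $g(x(e))=Z^\infty(e)$ defines a $1$-Lipschitz map on a
Cantor set. Extend it affinely to the gaps and by constants outside. Starting the chain at
$x=-3/2$, we have
$$
g(X_t)=Z^\infty(\eps_t,\dots,\eps_1,-1,-1,\dots).
$$

Let $Z^{(i)}$ be defined like $Z^\infty$, but using $Z_1,\dots,Z_i$ only. It depends on finitely
many signs, and
$$
\res_H(Z^{(i)})\ge\res_H(Z^{(i-1)})+2^{-k_i}\big(\res_H(Z_i)-2Kk_i\big).
$$
Start with $k_1=1$. Given $k_i$, choose $Z_i$ so that $\res_H(Z^{(i)})\ge i+1$. Lemma
\ref{lem-glue}, with $\zeta_t=\eta(\zeta_t)=\eps_t$ and
$V_t=H(Z^{(i)}(\eps_t,\dots,\eps_1,-1,\dots))$, provides $n_i$ and $\pi_i$. Choose
$k_{i+1}>k_i$ with $2^{1-k_{i+1}}\le\pi_i$.

The maps $Z^\infty$ and $Z^{(i)}$ differ only on sequences that begin with $k_{i+1}-1$ plus
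signs. Hence the lemma applies to $V_t'=H(g(X_t))$ and $u=\mu(H\circ g)$. It gives
$P(S_{n_i}^\alpha>i)\ge e^{-v_{n_i}}$ for every $i$, and \eqref{fail} follows. \qed

\section{The proofs of Corollary \ref{cor} and Theorem \ref{th3}}\label{sec-6}

From now on
$$
r_j=3^{-2^j}\quad(j\ge0),\qquad
\Sigma^{(j)}=\Sigma_{2^j}-\Sigma_{2^{j-1}}\quad(j\ge1).
$$
For a test map $Z$, let $Z_{|k}=Z(\eps_1,\dots,\eps_k,1,1,\dots)$, so that
$|Z-Z_{|k}|\le3^{-k}$.

\subsection{The proof of Corollary \ref{cor}}
Condition \eqref{dmpu} means that $\sum_j2^{j/2}\omega(r_j)<\infty$. The first claim follows
from $|E\eps_1H(Z)|\le\omega(1)$ and
$$
|E\Sigma^{(j)}H(Z)|=\big|E\Sigma^{(j)}\big(H(Z)-H(Z_{|2^{j-1}})\big)\big|
\le2^{j/2}\omega(r_{j-1}).
$$

For the second claim put $z(e)=\sum_l3^{-l}e_l$. This map satisfies \eqref{test}. Define
$$
H(z(e))=\sum_{j\ge1}\big(\omega(r_j)-\omega(r_{j+1})\big)\mathbf 1\{\Sigma^{(j)}(e)>0\}.
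$$
If $e,e'$ first differ at the place $k$, then $|z(e)-z(e')|\ge3^{-k}$. Only the terms with
$2^j\ge k$ can change, so the values of $H$ differ by at most $\omega(3^{-k})$. By McShane's
formula, $H$ extends to $[-\frac12,\frac12]$ with the modulus $\omega$; continue it by
constants. The test map $z(e_1,\dots,e_{2^J},1,1,\dots)$ has response at least
$c\sum_{j\le J}2^{j/2}(\omega(r_j)-\omega(r_{j+1}))$. This is unbounded if \eqref{dmpu} fails,
because
$$
\sum_{j\ge1}2^{j/2}\omega(r_j)\le C\sum_{j\ge1}2^{j/2}\big(\omega(r_j)-\omega(r_{j+1})\big).
\eqno\qed
$$

\subsection{The proof of Theorem \ref{th3}}
By the concavity of $h$,
\begin{equation}\label{lip}
|H_h(z)-H_h(z')|\le3\,\frac{h(r)}r\,|z-z'|\qquad\text{if }|z|,|z'|\ge r .
\end{equation}
By Theorems \ref{th1} and \ref{th2}, we have to show that \eqref{int} is equivalent to
$[H_h]<\infty$. Put $a_j=2^{j/2}h(r_j)$. Cutting the integral at the points $r_j$, we see that
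\eqref{int} holds for some $L$ if and only if
\begin{equation}\label{ser}
\sum_j\exp(-L/a_j^2)<\infty\quad\text{for some }L .
\end{equation}

\emph{Suppose that \eqref{ser} holds.} Let $Z$ be a test map of $N=2^J$ signs, $J\ge2$. If its
range misses the unit ball, its response is bounded by \eqref{lip}. So assume $|Z|\le2$. Put
$$
\tau=\min\{j\ge1:\ |Z_{|2^j}|>2r_{j-1}\}\wedge J .
$$
For $k\le N$, the event $\{2^\tau<k\}$ depends only on $\eps_1,\dots,\eps_{k-1}$. On this event
$|Z|\ge r_{\tau-1}\ge3^{-k/2}$, whatever the later signs are. By \eqref{lip}, flipping $\eps_k$
then changes $H_h(Z)$ by at most $C3^{-k/2}$. Hence
$$
|\res_{H_h}(Z)-E\Sigma_{2^\tau}H_h(Z)|\le C .
$$
On $\{\tau=j\}$ with $j\ge2$ we have $|Z|\le3r_{j-2}$, and so $|H_h(Z)|\le6a_{j-2}2^{-j/2}$.
Therefore
$$
[H_h]\le C+6E\sup_{j\ge2}a_{j-2}2^{-j/2}|\Sigma_{2^j}| .
$$
By Hoeffding's inequality, the supremum exceeds $u$ with probability at most
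$2\sum_j\exp(-u^2/2a_j^2)$. By \eqref{ser}, the $a_j$ are bounded and this is at most
$Ce^{-cu^2}$ for $u^2\ge4L$. Thus $[H_h]<\infty$.

\emph{Suppose that \eqref{ser} fails.} If the $a_j$ are unbounded, then $[H_h]=\infty$ by
\eqref{two}. Otherwise take any $u\ge2\sup_ja_j$ and put
$p_j=P(h(r_j)\Sigma^{(j)}>u)$. Chebyshev's inequality gives $p_j\le\frac18$.

The indices with $a_j<1/j$ give a convergent part of the series \eqref{ser}. For the other large
$j$ we have $u/a_j\le uj$, and the de Moivre--Laplace theorem for moderate deviations gives
$$
p_j\ge\tfrac12P(G>\sqrt2\,u/a_j)\ge\tfrac12\exp(-16u^2/a_j^2).
$$
So $\sum p_j=\infty$, and we can choose $J$ with $\frac14\le\sum_{j\le J}p_j\le\frac12$.

Let $\tau$ be the first $j\le J$ with $h(r_j)\Sigma^{(j)}>u$, and $\tau=\infty$ if there is none.
For a unit vector $\mathbf e$ put $Z=r_\tau\mathbf e$, where $r_\infty=0$. This is a test map,
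since the first $k$ signs either determine $Z$ or confine it to the segment
$[0,3^{-k}]\mathbf e$. The $\Sigma^{(j)}$ are independent and centered, so
$$
E\Sigma^{(j)}h(r_\tau)=E\big[\Sigma^{(j)};\tau=j\big]\,
\big(h(r_j)-E(h(r_\tau)\,|\,\tau>j)\big).
$$
Here $E(h(r_\tau)\,|\,\tau>j)\le h(r_j)\sum_{i\le J}p_i\le\frac12h(r_j)$. Therefore
$$
\langle\mathbf e,\res_{H_h}(Z)\rangle\ge\tfrac u2P(\tau\le J)\ge\tfrac u2(1-e^{-1/4}).
$$
As $u$ is arbitrarily large, $[H_h]=\infty$. \qed

\section{Exotic summands of the whole state: the proof of Theorem \ref{th4}}\label{sec-7}

\subsection{The counterexample}
Suppose that \eqref{bigO} is violated, so that $\sqrt k\,h(5^{-k})$ is unbounded. It is enough to
treat $q=1$, since the chain can be placed on a coordinate axis.

We shall choose integers $N_i\ge1$ and numbers $\theta_i\in(0,2^{-i-1}]$. Put $k_1=1$,
$k_{i+1}=k_i+N_i$ and $p_i=\theta_i/N_i$. Let $\beta_t^{(i)}$ be independent $\{0,1\}$-valued
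variables with means $p_i$. Define
$$
\xi_t=\sum_i5^{-k_i}\beta_t^{(i)},\qquad
f\Big(\sum_{k\ge1}d_k5^{-k}\Big)=\sum_{k:\ k+1\notin\{k_2,k_3,\dots\}}d_k5^{-k-1},
\quad d_k\in\{0,1\}.
$$
Two points whose digits first differ at the place $k$ are at distance at least $\frac345^{-k}$,
and their images are at distance at most $\frac145^{-k}$. So $f$ extends to a $\frac13$-Lipschitz
function on $\R$. The chain started at zero is
$$
X_t=\sum_i\ \sum_{0\le k<\min(N_i,t)}5^{-k_i-k}\beta_{t-k}^{(i)} .
$$

Let $X_t^{(i)}$ be the sum of the first $i$ terms, and $\bar X_t^{(i)}$ its stationary version. Put
$\eta_t=(\beta_t^{(i)}-p_i)/\sqrt{p_i(1-p_i)}$. Switching a digit of $\bar X_0^{(i)}$ from $0$ to $1$
never decreases $h(\bar X_0^{(i)})$. With probability at least $\frac12$ all the other digits
vanish, and then the increase is at least $h(5^{-k_i-N_i})$. Hence
$$
\sum_{k=0}^{N_i-1}E\,\eta_{-k}\,h(\bar X_0^{(i)})\ge\tfrac13\sqrt{\theta_iN_i}\;h(5^{-k_i-N_i}),
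$$
and the terms with $k\ge N_i$ are zero. Given $k_i$ and $\theta_i$, choose $N_i$ so that the right
side is at least $i+1$. Lemma \ref{lem-glue}, with $\zeta_t=(\beta_t^{(1)},\dots,\beta_t^{(i)})$ and
$V_t=h(X_t^{(i)})$, provides $n_i$ and $\pi_i$. Choose the later numbers $\theta_l$ so that
$\sum_{l>i}\theta_l\le\pi_i$. Then $P(X_t\ne X_t^{(i)})\le\pi_i$, and the same holds for the
stationary versions. Since $H_h(X_t)=h(X_t)$, the lemma gives \eqref{fail}.

\subsection{The verification of (1) and (2)}
Now assume \eqref{bigO}. Fix an admissible chain, and let $H=\langle\lambda,H_h\rangle$. From
\eqref{lip} with $r=|z-z'|$, and from $|H_h(z)|=h(|z|)$ when one of the points has norm less than
$r$, we get $|H(z)-H(z')|\le Ch(|z-z'|)$. Up to constants, this bound and \eqref{lip} do not depend
on the norm, and from here on $|\cdot|$ is the norm of Assumption \ref{as1}. For $j\ge1$ put
$$
\chi_j(x)=\min\big(1,(2-|x|/r_j)^+\big),\qquad\psi_j=\chi_j-\chi_{j+1},\qquad\Phi_j=H\psi_j .
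$$
The functions $\psi_j$ and $\Phi_j$ vanish unless $r_{j+1}<|x|<2r_j$, and their Lipschitz constants
are at most $C/r_{j+1}$. Also $|\Phi_j|\le C2^{-j/2}$ and $H\chi_J=\sum_{j\ge J}\Phi_j$.

Let $Y_t$ and $Y_t^J$ be $H(\bar X_t)$ and $(H\chi_J)(\bar X_t)$, centered. Since
$h(r_J)\min(1,r/r_J)\le h(r)$, the functions $H\chi_J$ have the modulus $Ch$, uniformly in $J$. Since
$h(r)\le h(3^{-k})(1+3^kr)$, condition \eqref{bigO} gives \eqref{mod} for $H$ and for all $H\chi_J$,
with one constant. So {\bf(1)} follows from Lemma \ref{lem-reg}.

For a $K$-Lipschitz function $\Psi$, \eqref{F} gives
\begin{equation}\label{lipdec}
\|\Psi(\bar X_0)-E(\Psi(\bar X_0)|\F_k)\|_2\le CK\varrho^k .
\end{equation}
As $H(1-\chi_J)$ is Lipschitz, {\bf(2)} holds.

\subsection{The verification of (3)}
Put
$$
Q_j=\mu(|x|\le r_j),\qquad p_j=Q_{j-1}-Q_{j+2},\qquad
\tilde p_j=\sum_{i=1}^{j+2}2^{(i-j)/2}(p_i+2^{-i}).
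$$
Then $\sum p_j\le3$, $\sum\tilde p_j<\infty$ and $p_j\le\tilde p_j$. We shall prove that, for $Y'=Y$
or $Y'=Y^J$,
\begin{equation}\label{goal}
\Big|E\Big[\Phi_j(\bar X_0)\sum_{k<m}Y'_{-k}\Big]\Big|\le Cs_m(Y')\big(2^{-j/4}+w_j\big),
\end{equation}
where $w_j=p_j^{7/8}\min\big(1,\ \tilde p_j^{1/8}Q_{j+3}^{-1/4}\big)$.

This implies {\bf(3)}, because $\sum w_j<\infty$. To see the latter, consider first the indices with
$Q_{j+3}\le\frac12Q_{j-1}$. Within a residue class modulo $4$, $Q_{j-1}$ at least halves from one such
index to the next, and $w_j\le Q_{j-1}^{7/8}$. For the other indices, Young's inequality gives
$w_j\le C(\tilde p_j+p_jQ_{j-1}^{-2/7})$, and
$\sum p_jQ_{j-1}^{-2/7}\le3\int_0^1u^{-2/7}du$.

Fix a power of two $k_0$ with $\varrho^{k_0}\le3^{-4}$. Put $n=k_02^j$ and $r=r_{j+2}$, so that
$\varrho^n\le r$. By \eqref{lipdec}, the terms with $k\ge n$ contribute at most $Cr/r_{j+1}=Cr_{j+1}$ to
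\eqref{goal}. So we may assume $m\le n$. After a shift of time, we have to bound
$$
E\Big[\Phi_j(\bar X_n)\sum_{t=1}^nY_t''\Big],\qquad Y_t''=Y_t'\mathbf 1\{t>n-m\}.
$$
Write $s=s_m(Y')$ and $Q=Q_{j+3}$. H\"older's inequality and \eqref{exp} give the bound $Csp_j^{7/8}$. It
remains to obtain the second bound in the minimum, and for this we may assume $Q>0$.

\emph{Step 1. A chain with renewals.} Let $\widehat X_0=\bar X_0$ and
$\widehat X_t=f(\widehat X_{t-1},\xi_t)$, with one exception. If $k_0$ divides $t\ge1$ and
$|f(\widehat X_{t-1},\xi_t)|\le r$, we put $\widehat X_t=0$ and call $t$ a \emph{renewal}.

By induction, $|\widehat X_t-\bar X_t|\le\frac32r$ for all $t$. Indeed, in $k_0$ steps this distance
falls below $r/2$, and at a renewal it becomes $|\bar X_t|\le\frac32r$. For the same reason, a positive
multiple $t$ of $k_0$ is a renewal whenever $|\bar X_t|\le r/2$, and in particular whenever
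$\chi_{j+3}(\bar X_t)>0$. So it is a renewal with probability at least $Q$.

Replacing $\Phi_j(\bar X_n)$ by $\Phi=\Phi_j(\widehat X_n)$ causes an error of at most $Cnr_{j+1}$, and
\begin{equation}\label{Phi}
|\Phi|\le Cn^{-1/2},\qquad P(\Phi\ne0)\le p_j .
\end{equation}
Let $\tau$ be the last renewal in $(0,n]$, with $\tau=0$ if there is none.

\emph{Step 2. The sum up to $\tau$.} Let $A_t$ be the event that $t$ is a renewal. Given $A_t$, the
variable $\Phi\mathbf 1\{\tau=t\}$ is independent of $(\xi_i)_{i\le t}$. By H\"older's inequality and
\eqref{exp}, $|E(\sum_{i\le t}Y_i''\,|\,A_t)|\le Cs\sqrt n\,Q^{-1/8}$. Summing over the possible values of
$\tau$, we get
\begin{equation}\label{before}
\Big|E\Big[\Phi\sum_{t\le\tau}Y_t''\Big]\Big|\le Cs\sqrt n\,Q^{-1/8}E|\Phi|\le Cs\,p_jQ^{-1/8}.
\end{equation}

\emph{Step 3. Long gaps are rare.} Let $b$ be a power of two, and let $I=(lb,(l+1)b]\subset(0,n]$ be a
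dyadic interval. We claim that
\begin{equation}\label{gap}
P(I\text{ contains no renewal})\le C\,\frac nb\,\frac{\tilde p_j}{Q^2}.
\end{equation}
For $b<k_0$ this is trivial, as $n\tilde p_j\ge1$. For $b\ge k_0$, let $N_I$ be the sum of
$\chi_{j+3}(\bar X_t)$ over the multiples $t$ of $k_0$ in $I$. Then $EN_I\ge bQ/k_0$, and $N_I=0$ on the
event in question.

Write $\chi_{j+3}=\chi_1-\sum_{i\le j+2}\psi_i$. By \eqref{lipdec}, the covariance of $\psi_i(\bar X_0)$ and
$\psi_i(\bar X_k)$ is at most $\min(p_i,C\varrho^k/r_{i+1})$ in absolute value. The sum of these bounds over
$k$ is at most $C(2^ip_i+1)$, and the corresponding sum for $\chi_1$ is at most $C$. By the Minkowski and
Cauchy--Schwarz inequalities,
$$
\operatorname{Var}N_I\le Cb\Big(\sum_{i=1}^{j+2}\sqrt{2^ip_i+1}\Big)^2\le Cb\,n\,\tilde p_j .
$$
Chebyshev's inequality now gives \eqref{gap}.

\emph{Step 4. The sum after $\tau$.} Call a dyadic interval $I=(lb,(l+1)b]\subset(0,n]$ \emph{free} if
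$l\ge1$ and its left neighbor $((l-1)b,lb]$ contains no renewal. The dyadic intervals in $(0,n]$ with
$(l-1)b\ge\tau$ are free, and the maximal ones among them partition $(\tau+1,n]$. A maximal one satisfies
$(l-3)b<\tau\le(l-1)b$, so there are at most two of each length.

By \eqref{block} and \eqref{exp}, applied to $I\cap(n-m,n]$,
$$
\Big|\sum_{t\in I}Y_t''\Big|\le V_I+CW^*,\qquad W^*=\max_{0\le t\le n}W_t,
$$
where $V_I\ge0$ depends only on $(\xi_t)_{t\in I}$ and $\|V_I\|_8\le Cs\sqrt b$. Consequently,
$$
\Big|\sum_{\tau<t\le n}Y_t''\Big|\le C(1+W^*)\log n
+2\sum_b\max_{|I|=b}V_I\mathbf 1\{I\text{ is free}\},
$$
where $b$ runs over the powers of two up to $n$. Since $EW^*\le Cn^{1/8}$, the first term, multiplied by
$|\Phi|$, has mean at most $C2^{-j/4}$.

The variable $V_I$ is independent of the event that $I$ is free. There are $n/b$ intervals of length $b$, so
by \eqref{gap}
$$
\sum_b\Big\|\max_{|I|=b}V_I\mathbf 1\{I\text{ is free}\}\Big\|_8
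\le Cs\sum_b\sqrt b\,\Big(\frac{n^2}{b^2}\,\frac{\tilde p_j}{Q^2}\Big)^{1/8}
\le Cs\sqrt n\;\tilde p_j^{1/8}Q^{-1/4}.
$$
By \eqref{Phi} and H\"older's inequality,
$$
\Big|E\Big[\Phi\sum_{\tau<t\le n}Y_t''\Big]\Big|\le C2^{-j/4}+Cs\,p_j^{7/8}\tilde p_j^{1/8}Q^{-1/4}.
$$
The last term also dominates the right side of \eqref{before}. This proves \eqref{goal}. Proposition
\ref{prop} and Lemma \ref{lem-reg} complete the proof of Theorem \ref{th4}. \qed

\appendix
\section{Exponential moments of regular sequences}

Put $\|V\|_\psi=\inf\{u>0:\ Ee^{|V|/u}\le2\}$. This norm dominates the $L^8$ norm up to a constant, so the
next theorem contains \eqref{exp}.

\begin{theorem}\label{thA}
For a regular sequence and all $n\ge1$,
$$
\|T_n\|_\psi\le Cs_n\sqrt n,\qquad
\log Ee^{\lambda T_n/s_n}\le C(1+\lambda^2n)\quad(|\lambda|\le c),
$$
where $C$ and $c$ depend only on $a$, $\kappa$ and the law of $\xi_1$.
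\end{theorem}

\begin{proof}
Put $s=s_n$ and $K=s+\max_{b\le n}\|T_b\|_\psi/\sqrt b$. By \eqref{reg} with $k=0$, $\|Y_0\|_\psi\le C$, so
$K<\infty$. For a centered $V$ and $|\lambda|\le1/(4\|V\|_\psi)$, the Cauchy--Schwarz inequality gives
$$
Ee^{\lambda V}\le1+\tfrac12\lambda^2EV^2e^{|\lambda V|}\le1+C\lambda^2\|V\|_2\|V\|_\psi .
$$
Let $m\le n'\le n$, and split $T_{n'}=\Theta+R$ into $m$ blocks as in \eqref{split}. Conditional
expectation increases neither norm, and $b_i\le2n'/m$. Hence
\begin{equation}\label{Theta}
\log Ee^{\lambda\Theta}\le C\lambda^2sKn'\qquad\text{for }|\lambda|\le\frac{\sqrt m}{6K\sqrt{n'}} .
\end{equation}
Together with \eqref{R}, this gives
$$
\|T_{n'}\|_\psi\le C\sqrt{n'}\Big(\frac K{\sqrt m}+\sqrt{sK}+\sqrt m\Big).
$$
For $n'<m$ the same bound follows from the triangle inequality. Thus, for every $m$,
$$
K\le s+C\big(K/\sqrt m+\sqrt{sK}+\sqrt m\big).
$$
Fix $m$ so that $C/\sqrt m\le\frac12$. Since $s\ge1$, we obtain $K\le C_2s$, which is the first claim.

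For the second claim take $n'=n$ and $m=1+\lfloor144C_2^2\lambda^2n\rfloor$. Then $m\le n$ when $|\lambda|$ is
small, and \eqref{Theta} applies at the point $2\lambda/s$. By the Cauchy--Schwarz inequality and \eqref{R},
$$
\log Ee^{\lambda T_n/s}\le\tfrac12\log Ee^{2\lambda\Theta/s}+\tfrac12\log Ee^{2|\lambda R|}
\le C\lambda^2n+C|\lambda|\sqrt{mn},
$$
and the right side is at most $C(1+\lambda^2n)$.
\end{proof}

\end{document}
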